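# Regret and Gambling on the Stock Market: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who optimizes a portfolio for the wrong distribution loses growth rate, and in Kelly's model of gambling this regret equals information divergence. A theorem of Harremoës gives a converse for markets with finitely many assets and non-zero price relative vectors. If no asset is dominated by a portfolio of the others, and the regret is a fixed positive multiple of information divergence for all pairs of distributions, then the market is of Kelly's type. We give a short, self-contained proof. An undominated asset is the unique optimal portfolio for some distribution. If the asset pays in two outcomes, it stays optimal for a second distribution, and the regret between the two is zero.

## I. INTRODUCTION

Kelly [1] showed that a gambler who spreads all his money over mutually exclusive outcomes should bet in proportion to their probabilities. If he bets according to $Q$ when the true distribution is $P$, his growth rate falls by the information divergence $D(P\Vert Q)$. On a general stock market Barron and Cover [2] showed that this loss, the regret, is at most $D(P\Vert Q)$; see also [3]. The main theorem of Harremoës [4, Thm. 17] says that, once dominated assets are removed from a finite list of assets, only Kelly's markets have a regret that is a positive multiple of information divergence.

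We know of three earlier arguments, all by Harremoës. The first [5, Thm. 9] treats the case where the multiple is 1. It combines the equality case of Jensen's inequality, a dimension count, and the Kuhn–Tucker equations for pairs and triples of outcomes. The second [4] allows any positive multiple. It uses a dimension count and a reduction to two outcomes, where it applies the Kuhn–Tucker conditions and a lemma on orthogonal states. The third [6, Lem. 1 and Thm. 1] assumes only that distinct distributions have positive regret. It also reduces to two outcomes. There it orders the assets, computes the interval of distributions for which each asset is optimal, and uses a determinant to show that the interval has positive length.

That interval is the closest precedent for our proof. We show directly, for any number of outcomes, that an undominated asset stays optimal when a suitable distribution is perturbed. This removes the dimension count, the explicit computations and the reduction to two outcomes. It also avoids a gap in that reduction: an undominated asset may become dominated on every pair of outcomes (Example 7).

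Our two tools are standard, and both are proved in full below. Lemma 4 is a case of the duality between dominance and best responses in game theory [7], [8]. Its proof is the classical nearest point argument, with a sum of squared positive parts like the one used by Brown and von Neumann [9]. Inequality (3) is the easy half of the Kuhn–Tucker conditions [3, Thm. 15.2.1] for a portfolio consisting of one asset, called the dominant asset theorem in [10]. The contribution of this paper is to show that the theorem follows at once from these two facts.

## II. PORTFOLIO THEORY

A *market* consists of a non-empty set $\Omega$ of outcomes and finitely many assets $1,\dots,k$. In outcome $\omega$, asset $i$ multiplies the money invested in it by the *price relative* $X_i(\omega)\in[0,\infty)$. We write $\vec X=(X_1,\dots,X_k)$ and assume that $\vec X(\omega)\neq\vec 0$ for all $\omega$, which is needed for the regret to be defined. In [4] the outcomes are the feasible price relative vectors themselves.

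The set $\Omega$ may be infinite. All distributions below have finite support, so a hypothesis about all distributions is only required for these.

A *portfolio* is a probability vector $\vec b=(b_1,\dots,b_k)$, and $\vec e_i$ is the portfolio that holds asset $i$ alone. The *growth rate* of $\vec b$ under a distribution $P$ is
$$
W(\vec b,P)=E_P\big[\ln\langle \vec X,\vec b\rangle\big],
$$
where $\ln 0=-\infty$. This is upper semicontinuous in $\vec b$ and finite at the uniform portfolio, so it attains a finite maximum. A maximizer $\vec b_P$ is called *optimal* for $P$.

**Definition 1.** The *regret* of acting on $Q$ when the distribution is $P$ is
$$
R(P,Q)=W(\vec b_P,P)-W(\vec b_Q,P).
$$
If several portfolios are optimal for $Q$, the smallest value is used, as in [4]. Following [6], the regret is called *strict* if $R(P,Q)=0$ implies $P=Q$.

Information divergence $D(P\Vert Q)=\sum_\omega P(\omega)\ln\frac{P(\omega)}{Q(\omega)}$ is non-negative and vanishes only for $P=Q$. Hence a regret of the form $R=c\cdot D$ with $c>0$ is strict.

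**Definition 2.** A portfolio $\vec b$ *dominates* asset $i$ if $\langle\vec X(\omega),\vec b\rangle\ge X_i(\omega)$ for all $\omega$. The asset is *undominated* if no portfolio with $b_i=0$ dominates it. We write
$$
\Omega_i=\{\omega\in\Omega : X_i(\omega)>0\},
$$
and call $i$ a *gambling asset* on $\omega$ if $\Omega_i=\{\omega\}$.

**Example 3** (Kelly [1])**.** Suppose that there are exactly $k$ outcomes $\omega_1,\dots,\omega_k$ and that
$$
\vec X(\omega_i)=o_i\,\vec e_i,\qquad o_i>0,\quad i=1,\dots,k. \tag{1}
$$
With $p_i=P(\omega_i)$ we have $W(\vec b,P)=\sum_i p_i\ln(p_io_i)-D(P\Vert\vec b)$. So $\vec b=(p_1,\dots,p_k)$ is the only optimal portfolio, and $R(P,Q)=D(P\Vert Q)$.

## III. PROPORTIONAL REGRET

**Lemma 4.** *If asset $i$ is undominated, then there is a distribution $P$ on $\Omega_i$ such that*
$$
E_P\left[\frac{X_j}{X_i}\right]<1\qquad\text{for all } j\neq i. \tag{2}
$$

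*Proof:* For $k=1$ any distribution will do. For $k\ge2$ let $B$ be the simplex of portfolios with $b_i=0$, and define the *shortfall* of $\vec b\in B$ as the function
$$
s_{\vec b}=\max\left\{0,\;1-\frac{\langle\vec X,\vec b\rangle}{X_i}\right\}\qquad\text{on }\Omega_i .
$$
Since asset $i$ is undominated, the open sets $\{\vec b\in B: s_{\vec b}(\omega)>0\}$, $\omega\in\Omega_i$, cover $B$. By compactness those indexed by some finite set $T\subseteq\Omega_i$ already cover $B$.

Let $\vec b\in B$ minimize $\sum_{\omega\in T}s_{\vec b}(\omega)^2$. Its shortfall is not identically zero on $T$, so there is a distribution $P$ on $T$ proportional to $s_{\vec b}$. For $j\ne i$, minimality shows that the derivative of the sum in the direction $\vec e_j-\vec b$ is non-negative:
$$
2\sum_{\omega\in T}s_{\vec b}(\omega)\,\frac{\langle\vec X(\omega),\vec b\rangle-X_j(\omega)}{X_i(\omega)}\ge0 .
$$
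Therefore
$$
E_P\left[\frac{X_j}{X_i}\right]\le E_P\left[\frac{\langle\vec X,\vec b\rangle}{X_i}\right]<1,
$$
where the last inequality holds because $P$ is concentrated on outcomes with positive shortfall. ∎

**Theorem 5** (Harremoës [4], [6])**.** *Let each of the $k$ assets be undominated. Suppose that there is a constant $c>0$ with $R(P,Q)=c\cdot D(P\Vert Q)$ for all $P$ and $Q$, or merely that the regret is strict. Then there are exactly $k$ outcomes, and their price relative vectors are*
$$
(o_1,0,\dots,0),\quad(0,o_2,\dots,0),\quad\dots,\quad(0,\dots,0,o_k)
$$
*with all $o_i>0$.*

*Proof:* Fix an asset $i$ and take $P$ from Lemma 4. Let $\omega\in\Omega_i$ be arbitrary. For small $\varepsilon>0$ the distribution
$$
Q=(1-\varepsilon)P+\varepsilon\,\delta_\omega
$$
on $\Omega_i$ still satisfies the finitely many strict inequalities (2). Since $\ln t\le t-1$, every portfolio $\vec b\ne\vec e_i$ has
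$$
W(\vec b,Q)-W(\vec e_i,Q)=E_Q\left[\ln\frac{\langle\vec X,\vec b\rangle}{X_i}\right]\le\sum_{j\neq i}b_j\left(E_Q\left[\frac{X_j}{X_i}\right]-1\right)<0, \tag{3}
$$
and the same holds with $P$ in place of $Q$. Thus $\vec b_P=\vec b_Q=\vec e_i$ and $R(P,Q)=0$. Strictness gives $P=Q$, that is, $P=\delta_\omega$. As $P$ was chosen before $\omega$, the set $\Omega_i$ consists of a single outcome $\omega_i$.

The outcomes $\omega_1,\dots,\omega_k$ are distinct, because of two gambling assets on the same outcome one dominates the other. There are no further outcomes, because $\vec X$ is never zero. So (1) holds with $o_i=X_i(\omega_i)$. ∎

This completes the proof of the main theorem. It gives the following known characterization [4], [6], in which dominated assets are allowed.

**Corollary 6.** *For any market the following are equivalent.*

1. *$R=D$.*
2. *$R=c\cdot D$ for some $c>0$.*
3. *The regret is strict.*
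4. *One can choose a gambling asset on each outcome so that every asset is dominated by a portfolio of the chosen ones.*

*Proof:* Suppose that an asset is dominated by a portfolio of the others. Moving the money from the asset to that portfolio lowers the return in no outcome. It therefore preserves optimality for $Q$ and does not lower the growth rate under $P$. So deleting the asset leaves $R$ unchanged, and it makes no price relative vector zero.

The implications $1\Rightarrow2\Rightarrow3$ are immediate. Given 3, delete dominated assets one at a time until all the remaining ones are undominated. Every original asset is dominated by a portfolio of the remaining ones, and Theorem 5 gives 4. Given 4, delete the assets that were not chosen and apply Example 3 to get 1. ∎

The next example shows why we did not treat the outcomes two at a time.

**Example 7.** Take three gambling assets and a safe asset, with price relative vectors
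$$
(\tfrac52,0,0,1),\qquad(0,\tfrac52,0,1),\qquad(0,0,\tfrac52,1).
$$
Each gambling asset is the only best asset in its outcome, so it is undominated. The safe asset is also undominated, since matching it would require weight at least $2/5$ on each of the other three.

Now let $P$ and $Q$ be supported within the same pair of outcomes. On that pair, an equal split between the two corresponding gambling assets returns $5/4$, which beats both remaining assets. Optimal portfolios therefore use only these two gambling assets, and $R(P,Q)=D(P\Vert Q)$ by Example 3. Yet no two of the price relative vectors are orthogonal. So orthogonality cannot be deduced from the regret on pairs of outcomes alone, which is the step taken in the proofs of [4, Thm. 17] and [6, Thm. 1].

The statement of the theorem is not affected. By (3) the safe asset is optimal whenever all three probabilities are below $2/5$, so the regret of this market is not strict.

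*Remark 8.* The theorem needs $c>0$, as assumed in the proof in [4], because a market with one asset has $R=0$ for any number of outcomes. It also needs finitely many assets. Take two outcomes and, for each $t\in[0,1]$, an asset paying $\sqrt t$ in the first and $\sqrt{1-t}$ in the second. These payoffs lie on the unit circle, so all assets are undominated. Asset $t$ is optimal for the distribution $(t,1-t)$, and $R=\frac12D$.

## IV. CONCLUSION

In a market with finitely many assets, an undominated asset that pays in two outcomes is optimal for two different distributions. This observation is enough to single out Kelly's markets. The only property of information divergence used in Theorem 5 is that it vanishes only when its arguments agree. The characterization of information divergence by a sufficiency condition [4], [6], [11] is a separate result, which we have neither used nor reproved.

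## REFERENCES

Theorem numbers and comments on proofs in [4]–[6] refer to the arXiv versions.

[1] J. L. Kelly, "A new interpretation of information rate," *Bell System Technical Journal*, vol. 35, pp. 917–926, 1956.

[2] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inform. Theory*, vol. 34, no. 5, pp. 1097–1100, 1988.

[3] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 1991.

[4] P. Harremoës, "Information and sufficiency on the stock market," arXiv:1601.07593, 2016.

[5] P. Harremoës, "Proper scoring and sufficiency," in *Proc. Eighth Workshop on Information Theoretic Methods in Science and Engineering*, 2015, pp. 19–22. Proofs in arXiv:1507.07089.

[6] P. Harremoës, "Divergence and sufficiency for convex optimization," *Entropy*, vol. 19, no. 5, art. 206, 2017. arXiv:1701.01010.

[7] D. G. Pearce, "Rationalizable strategic behavior and the problem of perfection," *Econometrica*, vol. 52, no. 4, pp. 1029–1050, 1984.

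[8] X. Cheng and T. Börgers, "Dominance and optimality," manuscript, April 2023.

[9] G. W. Brown and J. von Neumann, "Solutions of games by differential equations," in *Contributions to the Theory of Games*, Annals of Mathematics Studies, no. 24. Princeton University Press, 1950, pp. 73–79.

[10] C.-H. Hsieh, J. A. Gubner, and B. R. Barmish, "Rebalancing frequency considerations for Kelly-optimal stock portfolios in a control-theoretic framework," arXiv:1807.05265, 2018.

[11] J. Jiao, T. Courtade, A. No, K. Venkat, and T. Weissman, "Information measures: the curious case of the binary alphabet," *IEEE Trans. Inform. Theory*, vol. 60, no. 12, pp. 7616–7626, 2014.
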